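# Two Short Proofs for Random Cut Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha, Mishra, Roy and Schrijvers (2016) showed that a random cut tree on a finite set $S\subset\mathbb R^d$ has low expected stretch for the $L_1$ distance. We prove this with one induction and one integral. For two points at distance $\delta>0$ the expected stretch is at most $1+2d\ln(P(S)/\delta)$, where $P(S)$ is the sum of the side lengths of the bounding box of $S$. The same argument gives the best possible bound in terms of $d$, $\delta$ and $P(S)$. We also reprove their theorem that inserting or deleting a fixed point preserves the distribution of the tree. Both operations follow from one cancellation in a product.

## 1. Introduction

Write $B(A)$ for the minimal axis-parallel box containing a finite set $A\subset\mathbb R^d$, and $P(A)$ for the sum of its $d$ side lengths. A *cut* $(i,x)$ sends a point $z$ left if $z_i\le x$ and right otherwise. Let $C(A)$ be the set of cuts that send points of $A$ both ways. It consists of one interval in each dimension, and its total length is $P(A)$.

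**Definition 1** (Guha et al., 2016). *Let $S\subset\mathbb R^d$ be finite and nonempty. A tree from $RRCF(S)$ is a leaf if $|S|=1$. Otherwise its root carries a cut drawn uniformly from $C(S)$, and the two sides are treated recursively and independently.*

Thus a dimension is chosen in proportion to its side length, and the threshold is uniform on that side. We name each node by the set of points below it. Repeated points share a leaf with a counter and do not affect the cuts, so we treat $S$ as a set.

The main theorem concerns the distance that the tree assigns to a pair of points.

**Theorem 1.** *Let $u,v\in S$ be distinct and let $\delta=L_1(u,v)$. Let $W$ be their lowest common ancestor in a tree from $RRCF(S)$, and let $D=P(W)$ be their tree distance. Then $D\ge\delta$ always, and*

$$\mathbb E[D]\le\delta\left(1+2d\ln\frac{P(S)}{\delta}\right).$$

This is the $O(d\log(P(S)/\delta))$ stretch bound of Guha et al., with explicit constants. The additive $1$ is needed when $S=\{u,v\}$.

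The second theorem is the one that allows the trees to be used on streams. The two operations are those of Guha et al., and are recalled in Section B.

**Theorem 2.** *Fix a finite nonempty $S\subset\mathbb R^d$ and a point $p\notin S$. Inserting $p$ into a tree from $RRCF(S)$ gives a tree from $RRCF(S\cup\{p\})$. Deleting $p$ from a tree from $RRCF(S\cup\{p\})$ gives a tree from $RRCF(S)$. Both statements concern the whole tree, including its cuts.*

**Earlier proofs.** The shortest proof of the stretch bound that we know is in Guha (2026, Section 2.3), which follows Section A of the 2016 supplement. Written out, it has four steps:

1. Show that $\mathbb E[D]/\delta$ is the expected number of cuts needed to separate the pair.
2. Show that a cut removes, in expectation, at least a quarter of the chosen side from the box that retains $u$.
3. Apply Cauchy–Schwarz to obtain an expected contraction of $P$ by the factor $1-\frac1{4d}$.
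4. Convert the expected contraction into a bound on the expected stopping time.

Our proof uses none of these steps. It never counts levels, and it treats each face of the box separately. Guha (2026) also bounds the stretch in terms of affine dimension, a separate result that we do not address.

The original proof of Theorem 2 uses a conditioning lemma and two couplings, each with a case analysis (supplement, Sections B.3–B.5). The corresponding property of Mondrian trees rests on the projectivity of a continuous-time process (Roy and Teh, 2009; Lakshminarayanan et al., 2014). We need neither couplings nor an auxiliary process.

**Related ideas.** Asking which of two kinds of cut comes first is the classical ancestor argument for random search trees (Seidel and Aragon, 1996). Morales et al. (2020) use such a calculation for one-dimensional isolation trees, and Jain et al. (2026) phrase it with exponential clocks. The closest relative of Lemma 1 below is Proposition 1 of Mourtada et al. (2020), which describes a Mondrian cell at a fixed time face by face.

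Morales et al. also compute the probability of an isolation tree as a recursive product. Verifying a growth rule through its unique inverse goes back at least to Rémy (1985). Our contribution is the use of these ideas to shorten the two proofs, together with the optimal bound in Section C. No cited result is used in the proofs.

## A. Theorem 1: One Face at a Time

The box $B(\{u,v\})$ has $2d$ faces, an upper and a lower one in each dimension. We count both even when $u_i=v_i$. For a set $A$ containing $u$ and $v$, let $r_F(A)\ge0$ be the distance by which $B(A)$ reaches beyond the face $F$. For the two faces in dimension $i$ these distances are

$$\max_{z\in A}z_i-\max(u_i,v_i)\qquad\text{and}\qquad\min(u_i,v_i)-\min_{z\in A}z_i .$$

The sides of $B(\{u,v\})$ sum to $\delta$, so

$$P(A)=\delta+\sum_F r_F(A).\tag{1}$$

For $W$ to reach a distance $t$ beyond $F$, the cuts between $u$ and $v$ must win a race against the cuts within distance $t$ beyond $F$. These two families have lengths $\delta$ and $t$.

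**Lemma 1.** *For every face $F$ and every $t>0$,*

$$\Pr[r_F(W)\ge t]\le\frac{\delta}{\delta+t}.$$

**Proof:** Fix $u,v,F,t$ and induct on $|S|$. If $r_F(S)<t$, the event is impossible because $W\subseteq S$. This covers the base case $S=\{u,v\}$. Otherwise the first cut is of one of three kinds.

(a) With probability $\delta/P(S)$, it separates $u$ from $v$. Then $W=S$ and the event occurs.

(b) With probability $t/P(S)$, it is parallel to $F$ and lies beyond $F$ at a distance in $(0,t)$. It then separates both $u$ and $v$ from every point at least $t$ beyond $F$, and the event fails.

(c) In all other cases, the construction continues on a smaller set containing $u$ and $v$. By induction the event has conditional probability at most $\delta/(\delta+t)$.

The probability of the event is therefore at most

$$\frac{\delta}{P(S)}+\left(1-\frac{\delta+t}{P(S)}\right)\frac{\delta}{\delta+t}=\frac{\delta}{\delta+t}.\qquad\square$$

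**Proof of Theorem 1:** Equation (1) with $A=W$ gives $D\ge\delta$. Since $r_F(W)\le r_F(S)$, integrating the tail bound of Lemma 1 gives

$$\mathbb E[D]\le\delta+\sum_F\int_0^{r_F(S)}\frac{\delta\,dt}{\delta+t}=\delta+\delta\sum_F\ln\frac{\delta+r_F(S)}{\delta}.\tag{2}$$

There are $2d$ terms, and $\delta+r_F(S)\le P(S)$ by (1). □

**Remark:** The other two bounds noted in Section A of the 2016 supplement also follow.

*Number of steps.* Let $N$ count the cuts made on nodes containing both $u$ and $v$. We recover the identity $\mathbb E[D]=\delta\,\mathbb E[N]$ of Guha et al. by induction. The root contributes $\frac{\delta}{P(S)}P(S)=\delta$ to the left side and $\delta\cdot1$ to the right side. If the pair is not separated, both sides continue on the same smaller set. Hence $\mathbb E[N]\le1+2d\ln(P(S)/\delta)$.

*Volumes.* Suppose $h_i=|u_i-v_i|>0$ for all $i$, and let $\ell_i$ be the $i$-th side length of $B(S)$. A face in dimension $i$ has $r_F(S)\le\ell_i-h_i$, and $h_i\le\delta$. Its logarithm in (2) is therefore at most $\ln(\ell_i/h_i)$, which gives

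$$\frac{\mathbb E[D]}{\delta}\le1+2\ln\frac{\operatorname{vol}B(S)}{\operatorname{vol}B(\{u,v\})}.$$

## B. Theorem 2: One Cancellation

### B.1. The Operations

A *cut tree* on $S$ is a binary tree with root $S$ and singleton leaves, in which each internal node $A$ carries a cut from $C(A)$ and has the two sides as its children. Write $A+p$ for $A\cup\{p\}$.

**Insertion of $p$.** Start at the root. At a node $A$, draw a cut $c$ uniformly from $C(A+p)$.

- If $c\in C(A)$, discard $c$. Add $p$ to the node and move to the child on $p$'s side of the cut already stored there.
- If $c\notin C(A)$, then $c$ separates $p$ from all of $A$. Put in the place of $A$ a new node with cut $c$, whose children are the leaf $\{p\}$ and the old subtree at $A$. Stop.

The procedure stops at a leaf at the latest, because $C(A)$ is empty there.

**Deletion of $p$.** Remove the leaf $\{p\}$, replace its parent by its sibling, and remove $p$ from the remaining ancestors. Both children of each such ancestor stay nonempty, so the result is a cut tree.

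Deletion exactly undoes insertion. If each node stores its bounding box, either operation takes $O(d)$ time per node on one path from the root.

### B.2. Proof of Theorem 2

A cut tree consists of discrete data (its shape, leaf labels and cut dimensions) and one threshold per internal node. We take densities with respect to counting measure on the discrete data and Lebesgue measure on the thresholds. By Definition 1, $RRCF(S)$ has density

$$f_S(T)=\prod_{A\text{ internal in }T}\frac1{P(A)}.$$

**Proof:** Fix a cut tree $T'$ on $S+p$. Let $A_0+p,\dots,A_k+p$ be the proper ancestors of the leaf $\{p\}$, listed from the root, where $p\notin A_j$. Thus $A_k$ is the sibling of $\{p\}$.

Insertion produces $T'$ in exactly one way. It must start from the tree $T$ obtained by deleting $p$ from $T'$, pass through $A_0,\dots,A_{k-1}$, and at $A_k$ draw the cut that $T'$ stores at $A_k+p$. Conversely, these choices do produce $T'$.

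Passing through $A_j$ has probability $P(A_j)/P(A_j+p)$, and the final cut has density $1/P(A_k+p)$. The old thresholds are unchanged. So the output has density

$$f_S(T)\cdot\prod_{j<k}\frac{P(A_j)}{P(A_j+p)}\cdot\frac1{P(A_k+p)}=f_{S+p}(T').$$

The equality holds because the internal nodes of $T'$ are those of $T$, with $A_j$ replaced by $A_j+p$ for $j<k$, together with $A_k+p$. This proves the claim for insertion.

We may therefore generate a tree from $RRCF(S+p)$ by drawing $T$ from $RRCF(S)$ and inserting $p$. Deleting $p$ returns $T$, which proves the claim for deletion. □

By repetition, the distribution is preserved under any sequence of updates chosen independently of the random cuts.

## C. Stretch, Extent and Sample Size

The short proof of Theorem 1 loses nothing in the worst case. Call $w$ a *witness* for $(F,t)$ if it is obtained from a point of $F$ by moving a distance $t$ outward, perpendicular to $F$.

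**Lemma 2.** *If $S$ contains a witness for $(F,t)$, then Lemma 1 holds with equality.*

**Proof:** Let $w$ be the witness. Up to a null set, the cuts that split $\{u,v,w\}$ are exactly those of kinds (a) and (b). In case (c), the smaller set therefore contains $w$ almost surely. The same induction now gives equality, starting from $S=\{u,v,w\}$, where case (c) has probability zero. □

**Theorem 3.** *Fix $d\ge1$ and $P\ge\delta>0$. Over all finite $S\subset\mathbb R^d$ and $u,v\in S$ with $P(S)=P$ and $L_1(u,v)=\delta$, the supremum of $\mathbb E[D]/\delta$ is*

$$1+2d\ln\left(1+\frac{P-\delta}{2d\,\delta}\right).$$

**Proof:** Put $a=(P-\delta)/(2d)$. By (1), the numbers $r_F(S)$ have mean $a$. The upper bound follows from (2) and the concavity of the logarithm.

For the lower bound we may assume $a>0$. Let $S$ consist of $u$, $v$ and, for each face, witnesses at distances $a/m,2a/m,\dots,a$. Then $P(S)=P$, and each $r_F(W)$ is a multiple of $a/m$. By Lemma 2,

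$$\mathbb E[r_F(W)]=\sum_{k=1}^m\frac am\cdot\frac{\delta}{\delta+ka/m}\;\longrightarrow\;\delta\ln\left(1+\frac a\delta\right)\quad\text{as }m\to\infty .$$

Summing over the faces in (1) completes the proof. □

**Remark:** The extent $P(S)$ in Theorem 1 cannot be replaced by the number of points. On the line, take $S=\{0,1,2,4,\dots,2^k\}$ with $u=0$ and $v=1$. Then $\delta=1$ and $D=\max W$. Lemma 2 gives $\Pr[D\ge2^j]=2^{-j}$ for $1\le j\le k$, so

$$\mathbb E[D]=1+\sum_{j=1}^k2^{j-1}2^{-j}=\frac{|S|}{2}.$$

The expected stretch can thus be linear in the sample size, even in one dimension.
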